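# Nearly uniformly most powerful tests for multi-arm trials with a shared control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-arm trial, ineffective treatments carry information about the control response. The adjusted statistics of Zhai and Hu (2026a) use this information and gain power, but they lose strong control of the family-wise error rate. We determine how much power is compatible with strong control. First, for $K$ normal comparisons with one control, we construct a single test that has strong control at level $\alpha$. For every distribution of treatment effects over a wide range, its power is within $O\{\log\log(K/\alpha)/\sqrt{\log(1/\alpha)}\}$ of that of the best valid test tailored to that distribution. Second, we find the exact first-order sample size needed to detect sparse effects as $\alpha\to0$. It has four phases. Multiplicity costs nothing when $K\le\alpha^{-1/2}$, and the sampling error of the control costs nothing when $K\ge\alpha^{-2}$. All monotone procedures, including those of Dunnett and Hochberg, are first-order suboptimal, and the best of them needs up to $1.94$ times as many patients. The results transfer to generalized linear models under covariate-adaptive randomization, including minimization.

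## 1. Introduction

Dose-finding and screening trials compare several treatments with one control. A claim about an individual treatment usually requires strong control of the family-wise error rate (FWER), meaning control whatever the effects of the other treatments. The standard methods are those of Dunnett (1955) and Hochberg (1988), and stepwise refinements such as that of Dunnett and Tamhane (1992). Their normal approximations are available under covariate-adaptive randomization (CAR) through the work of Bugni, Canay and Shaikh (2019) and Ye, Yi and Shao (2022).

Zhai and Hu (2026a) studied such trials with generalized linear model (GLM) endpoints. They sought more power by decorrelating the treatment-control contrasts before applying Hochberg's procedure. In their breast cancer example, power rises from about $0.54$ to about $0.77$. Decorrelation treats the other arms as additional controls, and Section 2.2 shows that it forfeits strong control. Their later paper (Zhai and Hu, 2026b) uses a Dunnett-type maximum instead. This leaves open whether any of the gain can be kept, and what the most powerful valid test is.

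Existing optimality theory does not settle these questions. Lehmann, Romano and Shaffer (2005) and Li and Dong (2026) study worst-case criteria under monotonicity restrictions. Rosset et al. (2022) optimize power under strong control for a specified objective and a few hypotheses. Cohen, Sackrowitz and Xu (2009) use the other statistics to remove common noise, but aim at admissibility rather than strong control. Carpentier et al. (2021) and Roquain and Verzelen (2022) estimate a null location from the data, with false discovery rate guarantees that rest on sparsity. To our knowledge, no test with strong control for all means has been shown to be nearly optimal against all alternatives at once.

This article makes three contributions. (1) We construct such a test, with no restriction of monotonicity or invariance on its competitors. (2) We compute the optimal sample size for sparse effects and the loss incurred by monotone procedures. (3) We carry validity and optimality over to GLM endpoints under CAR.

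Section 2 gives the framework, Section 3 the main results and Section 4 the test. Section 5 discusses limitations. All proofs are in the Supplementary Materials that follow.

## 2. Multi-arm Tests under Generalized Linear Models

### 2.1 Framework and Notation

A total of $N$ patients are assigned to a control, arm $0$, and to $K\ge2$ treatments. Let $n_{js}$ and $\bar Y_{js}$ be the number of patients and their mean outcome in arm $j$ and stratum $s$.

**Assumption 1.** The covariates are independent and identically distributed, and define finitely many strata with probabilities $\pi_s>0$.

**Assumption 2.** The allocation rule uses only covariates and earlier assignments, and $n_{js}/N\to\pi_s/(K+1)$ in probability.

**Assumption 3.** Given the covariates and assignments, the outcomes are independent with density $\exp[\{y\theta-b(\theta)\}/\phi+c(y,\phi)]$, where $\phi$ is fixed and $b''>0$. In stratum $s$, $\theta=\theta_s$ for the control and $\theta=\theta_s+\delta_k$ for treatment $k$. These parameters lie in a compact subset of the interior of the natural parameter space.

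We test $H_k:\delta_k\le0$ for $k=1,\dots,K$. Two-sided tests are covered in Remark 2.

Let $v=\sum_s\pi_s\phi b''(\theta_s)$ be the mean within-stratum variance under control. Let $\hat\pi_s$ be the observed stratum proportions, and let $\hat v$ be the $\hat\pi_s$-weighted mean of the control sample variances. Define
$$
\hat X_j=\Big\{\frac{N}{(K+1)\hat v}\Big\}^{1/2}\sum_s\hat\pi_s(\bar Y_{js}-\bar Y_{0s}),\qquad j=0,\dots,K. \tag{2.1}
$$

### 2.2 The Normal Model and Decorrelation

Up to a common shift, the limit of (2.1) is the case $\sigma=1$ of the model with independent observations
$$
X_0\sim\mathcal N(\mu_0,\sigma^2),\qquad X_k\sim\mathcal N(\mu_k,1),\qquad H_k:\mu_k\le\mu_0. \tag{2.2}
$$
We allow any known $\sigma\in(0,1]$, which also covers designs with an enlarged control arm.

When $\sigma=1$, the statistics $(X_k-X_0)/\sqrt2$ have correlation matrix $V=(I+\mathbf 1\mathbf 1^T)/2$. Multiplication by $V^{-1/2}$, as in Zhai and Hu (2026a), gives
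$$
X_k-\bar X+\frac{\bar X-X_0}{\sqrt{K+1}},\qquad \bar X=\frac1K\sum_{j=1}^KX_j. \tag{2.3}
$$
If $\mu_1=\mu_0$ and $\mu_2\to-\infty$ with the other means fixed, the first coordinate of (2.3) tends to $+\infty$. The true hypothesis $H_1$ is then rejected with probability tending to one.

### 2.3 Family-wise Error Rate and Power

A procedure $\psi$, possibly randomized, is *valid* if its FWER is at most $\alpha$ for every $\mu\in\mathbb R^{K+1}$. It is *monotone* if raising the statistic of another treatment never lowers the probability of rejecting $H_k$. The one-sided procedures of Holm, Hochberg, Hommel, Dunnett and Dunnett–Tamhane are monotone.

The power for one treatment depends on the effects of the others, which we describe by a distribution $G$. Under $P_k$, let $\mu_0=0$ and $\mu_k=\tau$, and draw the other $K-1$ means independently from $G$. Define
$$
\operatorname{Pow}(\psi;\tau,G)=\frac1K\sum_{k=1}^KP_k(\psi\text{ rejects }H_k).
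$$
The distribution $G$ enters only the power. Validity is always required at every fixed $\mu$.

Throughout, $0<\alpha\le1/20$, and
$$
a=\{2\log(1/\alpha)\}^{1/2},\qquad \ell=\lceil\log(K/\alpha)\rceil\ge4 .
$$
We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail, and $\Delta_c$ for the unit mass at $c$.

## 3. Main Results

### 3.1 Main Theorem

Section 4 defines a nonrandomized test $\psi^*$. It depends only on $K$, $\alpha$, $\sigma$ and the contrasts $X_k-X_0$.

**Theorem 1.** *The test $\psi^*$ is valid for every $K$, $\alpha$ and $\sigma$.*

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $K$, $\alpha$ and $\sigma$, every real $\tau$, every distribution $G$ on $[-\ell,\ell]$ and every valid procedure $\psi$,*
$$
\operatorname{Pow}(\psi;\tau,G)\le\operatorname{Pow}(\psi^*;\tau,G)+\frac{C\log \ell}{\sqrt{\log(1/\alpha)}} .
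$$

Thus $\psi^*$ is asymptotically uniformly most powerful as $\alpha\to0$, provided that $\log\log K=o(a)$. The competitor may be designed with knowledge of $\tau$, of $G$ and of the control mean at which power is evaluated. The support condition is mild, since Bonferroni's test already detects effects of size $3\sqrt\ell$.

**Remark 1.** Suppose that all $K$ effects are drawn from $G$. Integrating over $\tau>0$ shows that $\psi^*$ also maximizes, up to the same error, the expected number of correct rejections divided by the expected number of effective treatments.

### 3.2 Sample Size under Sparse Effects

In this subsection $\sigma=1$. Define
$$
D(\kappa)=\begin{cases}
2,&0\le\kappa\le\frac12,\\[2pt]
1+\kappa+\dfrac1{4\kappa},&\frac12\le\kappa\le1,\\[6pt]
\dfrac32+\dfrac{3\kappa}4,&1\le\kappa\le2,\\[6pt]
1+\kappa,&\kappa\ge2,
\end{cases}
\qquad
D_M(\kappa)=\begin{cases}2(1+\kappa),&0\le\kappa\le1,\\[2pt](1+\sqrt\kappa)^2,&\kappa\ge1.\end{cases}
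$$

**Theorem 3.** *Let $\alpha\to0$ with $\log K/\log(1/\alpha)\to\kappa\in[0,\infty)$, and let $\tau=ta$ for a fixed $t>0$. Let $G$ be supported on $[-\ell,\ell]$ with $KG(\mathbb R\setminus\{0\})\le\alpha^{-o(1)}$.*

1. *If $t^2>D(\kappa)$, the power of $\psi^*$ tends to one.*
2. *If $t^2<D(\kappa)$, the power of every valid procedure tends to zero.*
3. *Let $G=\Delta_0$. If $t^2<D_M(\kappa)$, the power of every valid monotone procedure tends to zero. If $t^2>D_M(\kappa)$, the power of Dunnett's test tends to one.*

The number of patients per arm is proportional to $\tau^2$, so $D$ and $D_M$ are sample-size constants. Table 1 compares them with three benchmarks.

**Table 1.** First-order sample-size constants when $K=\alpha^{-\kappa}$.

| Test | Constant | $\kappa=1/2$ | $\kappa=1$ | $\kappa=2$ |
|---|---|---|---|---|
| Bonferroni | $2(1+\kappa)$ | 3 | 4 | 6 |
| Best monotone test (Dunnett) | $D_M(\kappa)$ | 3 | 4 | 5.83 |
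| Best valid test ($\psi^*$) | $D(\kappa)$ | 2 | 2.25 | 3 |
| No multiplicity adjustment | $2$ | 2 | 2 | 2 |
| Bonferroni with $\mu_0$ known | $1+\kappa$ | 1.5 | 2 | 3 |

For $\kappa\le1/2$, strong control needs no more patients, to first order, than an unadjusted comparison. The constant $1+\kappa$ is what (2.3) offers for an isolated effect when $K$ is large. It is compatible with strong control exactly when $\kappa\ge2$. Monotonicity is costly for every $\kappa>0$, and the ratio $D_M/D$ reaches $(1+\sqrt2)^2/3\approx1.94$ at $\kappa=2$.

The middle phases arise from an alternative explanation of the data. The control may have fallen low by chance, while a group of treatments sharing its mean lies hidden among the other arms. The largest group that can hide is given by the sparse-mixture detection boundary of Ingster (1997) and Donoho and Jin (2004).

**Remark 2.** Applying $\psi^*$ at level $\alpha/2$ to both $X$ and $-X$ gives a two-sided test that also controls directional errors and attains $D(\kappa)$. Part 2 holds even for procedures that are valid only for the point hypotheses $\mu_k=\mu_0$. Hence $D(\kappa)$ is also the answer for the two-sided problem of Zhai and Hu (2026a).

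A gain remains at a fixed significance level.

**Theorem 4.** *Fix $\alpha$, $x\in\mathbb R$ and $\varepsilon\in(0,1)$. Let $K\to\infty$ and $\tau=\sqrt{2\log K}+x$. Let $G$ be supported on $[-\ell,\ell]$ with $G(\mathbb R\setminus\{0\})\le K^{-\varepsilon}$. Then*
$$
\liminf\operatorname{Pow}(\psi^*;\tau,G)\ge\Phi(x),
$$
*whereas the power of Dunnett's single-step test tends to $\Phi[\{x-\bar\Phi^{-1}(\alpha)\}/\sqrt2]$.*

The value $\Phi(x)$ is the limiting power of Bonferroni's test with $\mu_0$ known. At $\alpha=0.025$, an effect with $\Phi(x)=0.90$ gives Dunnett's test a limiting power of about $0.32$.

### 3.3 Additional Results under Covariate-Adaptive Randomization

Call a sequence of procedures *asymptotically valid* if $\limsup_N\mathrm{FWER}\le\alpha$ along every parameter sequence satisfying Assumption 3. Define its local power as in Section 2.3, giving arm $j$ in stratum $s$ the canonical parameter
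$$
\theta_s+\mu_j\,\phi\{(K+1)/(Nv)\}^{1/2},\qquad j=0,\dots,K. \tag{3.1}
$$

**Theorem 5.** *Under Assumptions 1–3, fix $K$ and $\alpha$, take $\sigma=1$ and let $N\to\infty$.*

1. *The test $\psi^*$ applied to (2.1) is asymptotically valid, and its local power tends to $\operatorname{Pow}(\psi^*;\tau,G)$.*
2. *For any asymptotically valid sequence of procedures based on the full trial data, the upper limit of the local power is at most $\sup_{\psi\text{ valid}}\operatorname{Pow}(\psi;\tau,G)$.*

Theorem 2 therefore bounds the limiting advantage of any other valid analysis of the trial. No design-specific variance term has to be estimated, even under minimization.

## 4. Constructing the Test

For a finite measure $\nu$ on $\mathbb R$, put
$$
f_\nu(y)=\int\varphi(y-u)\,\nu(du),\qquad F_\nu(I)=\int_If_\nu .
$$
A measure of mass $K$ is a candidate for $\sum_{j=1}^K\Delta_{\mu_j}$.

**Step 1.** Divide the window $[X_0-2\ell,X_0+2\ell)$ into $16\ell^4$ bins of length $1/(4\ell^3)$. Treat the complement of the window as one more bin. Let $n(I)$ be the number of $X_1,\dots,X_K$ in bin $I$.

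**Step 2.** With $r^2=\log(68\ell^5/\alpha)$, form the confidence set
$$
\mathcal C=\Big\{\nu\ge0:\ \nu(\mathbb R)=K,\ \ \big|\sqrt{n(I)}-\sqrt{F_\nu(I)}\big|\le r\text{ for every bin }I\Big\}.
$$

**Step 3.** Let $\gamma\in(0,1)$ solve $\gamma\{1+\log(1/\gamma)\}=\alpha/2$, and let $z=\bar\Phi^{-1}(\gamma)$. Define
$$
\Psi_\nu(x,y)=\int_{u<x+\sigma z}\bar\Phi(y-u)\,\bar\Phi\Big(\frac{u-x}{\sigma}\Big)\,\nu(du).
$$

**Step 4.** If $\mathcal C$ is empty, reject nothing. Otherwise, reject $H_k$ when
$$
\sup_{\nu\in\mathcal C}\Psi_\nu(X_0,X_k)\le\gamma. \tag{4.1}
$$

The quantity $\Psi_\nu$ is the expected number of arms above $y$, with each arm discounted by the p-value for the control mean being as high as its own. Both the objective in (4.1) and the constraints are linear in $\nu$.

**Remark 3.** Several ingredients are known.

- Maximizing over a confidence set for nuisance parameters is due to Berger and Boos (1994).
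- Reducing multiplicity by discounting deep nulls appears in Romano, Shaikh and Wolf (2014) and Zhao, Small and Su (2019). Hung and Fithian (2019) show that an isolated winner can be verified without a multiplicity adjustment.
- Optimizing a functional over such a confidence set follows Donoho (1988) and Ignatiadis and Wager (2022).
- The equation for $\gamma$ is the calibration of Fisher's combination test.
- Lemma 1 below is analogous to the Hellinger bounds for normal mixtures in Jiang and Zhang (2009).

The new step is the converse. A measure that prevents rejection in (4.1) can be turned into a null configuration that constrains every valid procedure.

## 5. Discussion

Other treatment arms can serve as additional controls under strong FWER control, and one test extracts asymptotically all of the available gain. Such a test cannot be monotone. Poor results in the other arms must sometimes strengthen the evidence for the arm under study.

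The results have several limits. The constants in $\psi^*$ were chosen to simplify the proofs, and we do not claim that it beats Dunnett's test with three or four arms at $\alpha=0.025$. No simulations are reported. Power in Theorem 2 is averaged over effects drawn from $G$. This includes the fixed configuration with one effective treatment, but it is not a statement about every fixed vector of effects. Theorem 5 lets $N$ grow before $K$ or $1/\alpha$.

Finally, Table 1 concerns equal allocation. When $K$ is large and the allocation can be chosen, enlarging the control arm is another way to reduce its sampling error. Theorems 1 and 2 cover those designs as well.

## Supplementary Materials

The letter $C$ denotes absolute constants that may change from line to line. For nonnegative integrable functions, let $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We use the following standard facts.

- $d_H$ is a metric, $d_H^2$ is convex, and $d_H^2(f,g)\le\int|f-g|$.
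- $|(\int_Ef)^{1/2}-(\int_Eg)^{1/2}|\le d_H(f,g)$ for every measurable set $E$.
- For probability densities, $d_H^2$ is subadditive over products, and total variation distance is at most $d_H$.

### S1. Proof of Theorem 1

If $n$ is a sum of independent Bernoulli variables with mean $\lambda$, then $P(|\sqrt n-\sqrt\lambda|>r)\le2e^{-r^2}$. This follows from Chernoff's bound and the inequality $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$. Given $X_0$, there are at most $17\ell^4$ fixed bins. Hence, whenever $X_0,\dots,X_K$ are independent,
$$
P\Big(\big|\sqrt{n(I)}-\sqrt{E\{n(I)\mid X_0\}}\big|>r\text{ for some }I\Big)\le\frac{\alpha}{2\ell}. \tag{S.1}
$$
In particular, $\nu_\mu=\sum_{j\ge1}\Delta_{\mu_j}$ lies in $\mathcal C$ except with probability at most $\alpha/(2\ell)$.

Let $I_0\ne\emptyset$ index the true hypotheses. Put $S(y)=\sum_{j\in I_0}\bar\Phi(y-\mu_j)$ and $U=\bar\Phi\{(\mu_0-X_0)/\sigma\}$. The variable $U$ is uniform on $(0,1)$.

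Suppose that $U>\gamma$. Every $j\in I_0$ then satisfies $\mu_j<X_0+\sigma z$ and $\bar\Phi\{(\mu_j-X_0)/\sigma\}\ge U$. Therefore $\Psi_{\nu_\mu}(X_0,y)\ge US(y)$. If also $\nu_\mu\in\mathcal C$, a false rejection requires $\max_{j\in I_0}X_j\ge y_0$, where $S(y_0)=\gamma/U$. Given $X_0$, this last event has probability at most $S(y_0)$. Thus
$$
\mathrm{FWER}\le\frac{\alpha}{2\ell}+E\min(1,\gamma/U)=\frac{\alpha}{2\ell}+\gamma\{1+\log(1/\gamma)\}\le\alpha.\qquad\square
$$

### S2. Two Auxiliary Lemmas

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. If $G$ is supported on $[-\ell,\ell]$, then with $P_k$-probability at least $1-C/\ell$, the set $\mathcal C$ is nonempty and contained in*
$$
\mathcal B=\{\nu\ge0:\ \nu(\mathbb R)=K,\ d_H^2(f_\nu,Kf_G)\le C_0\ell^5\}.
$$

*Proof.* Applying (S.1) conditionally on the means shows that $\mathcal C$ is nonempty except with probability at most $\alpha/(2\ell)$. Now apply (S.1) without conditioning on the means. The conditional mean of $n(I)$ given $X_0$ differs from $KF_G(I)$ by at most one. Also $P(|X_0|>\ell/2)\le e^{-\ell^2/8}$. So, with probability at least $1-C/\ell$, we have $|X_0|\le\ell/2$ and
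$$
\big|\sqrt{F_\nu(I)}-\sqrt{KF_G(I)}\big|\le R:=2r+1\quad\text{for all }\nu\in\mathcal C\text{ and all bins }I. \tag{S.2}
$$
Note that $R^2\le C\ell$. Fix $\nu\in\mathcal C$, and write $f=f_\nu$ and $g=Kf_G$.

Outside the window, the mass of $g$ is at most $2K\bar\Phi(\ell/2)\le e^{\ell-\ell^2/8}\le e^2$. By (S.2), the mass of $f$ there is at most $(R+e)^2$. This region contributes at most $C\ell$ to $d_H^2(f,g)$.

Divide the window into cells of length $1/\ell$, each a union of bins. Fix a closed cell and let $M$ be the maximum of $f+g$ on it. If $M<1$, then $(\sqrt f-\sqrt g)^2\le1$ on the cell. Suppose that $M\ge1$, attained at $y$. Means $u$ with $|u-y|>\ell$ contribute at most $2K\varphi(\ell)\le1/2$ to $M$. For the other means, $\varphi(x-u)\ge e^{-2}\varphi(y-u)$ at every $x$ in the cell. Hence
$$
f+g\ge e^{-2}M/2\quad\text{on the cell}. \tag{S.3}
$$

Let $p$ be the Taylor polynomial of degree $\ell$ of $f-g$ at an endpoint of the cell. Fourier inversion gives $|\varphi^{(m)}|\le m!$ for all $m$, so $|f-g-p|\le2K\ell^{-\ell-1}\le1$ on the cell. Let $\|\cdot\|$ be the supremum norm on the cell. Markov's inequality for polynomials gives $\|p'\|\le2\ell^3\|p\|$. Therefore $p$ has constant sign and $|p|\ge\|p\|/2$ on a bin $I$ whose closure contains a maximizer of $|p|$. By (S.2),
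$$
|I|\,(\|p\|/2-1)\le\Big|\int_I(f-g)\Big|\le R\sqrt{2|I|M}.
$$
Since $|I|=1/(4\ell^3)$, we obtain $\|f-g\|^2\le C\ell^4M$. By (S.3),
$$
(\sqrt f-\sqrt g)^2\le\frac{(f-g)^2}{f+g}\le C\ell^4
$$
on the cell. Integrating over the window, which has length $4\ell$, completes the proof. $\square$

For a procedure $\psi$ and any distribution $G$, let $\rho_k(x,y)$ be the probability of rejecting $H_k$ when $X_0=x$, $X_k=y$ and the other observations are independent with density $f_G$. Put $\rho=K^{-1}\sum_k\rho_k$. Then
$$
\operatorname{Pow}(\psi;\tau,G)=E\rho(W),\qquad W\sim\mathcal N\{(0,\tau),\operatorname{diag}(\sigma^2,1)\}.
$$

**Lemma 2.** *Let $\psi$ be valid, and let $Q=J_0\times J$ be a rectangle with sides $\sigma\eta$ and $\eta\le1$. Let $\nu$ have mass $K$ and satisfy $d_H^2(f_\nu,Kf_G)\le H$, where $H\ge1$. For $c\in\mathbb R$, put*
$$
A=\inf_{x\in J_0}\varphi\Big(\frac{x-c}\sigma\Big),\qquad B=\inf_{y\in J}\int_{u\le c}\varphi(y-u)\,\nu(du).
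$$
*Then, for every $\varepsilon\in(0,1]$,*
$$
\frac1{|Q|}\iint_Q\rho\le2\varepsilon+\frac{\alpha H}{\varepsilon^2\eta^2A\min(1,B)} .
$$
*For point hypotheses the same bound holds with $u=c$ in place of $u\le c$.*

*Proof.* Let $\lambda=\varepsilon^2/H$ and $G'=(1-\lambda)G+\lambda\nu/K$. Set $\mu_0=c$, and draw all treatment means independently from $G'$. By validity, the probability of a false rejection in this experiment is at most $\alpha$. By convexity, $d_H^2(f_{G'},f_G)\le\varepsilon^2/K$. So the laws of $K-1$ observations under $G'$ and under $G$ differ by at most $\varepsilon$ in total variation.

Let $\xi=\lambda\min(1,B)$. On the event $\mu_j\le c$, the subdensity of $X_j$ is at least $\xi/K$ throughout $J$. By independent thinning, we can therefore mark arms so that a marked arm has $\mu_j\le c$, and so that the subdensity of $X_j$ on the event that $j$ is marked equals $(\xi/K)\mathbf 1_J$.

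Let $E_k$ be the event that $k$ is the only marked arm, $X_0\in J_0$ and $H_k$ is rejected. These events are disjoint, and each entails a false rejection. Condition on $X_0=x$, on $X_k=y$ and on arm $k$ being marked. Then $H_k$ is rejected with probability at least $\rho_k(x,y)-\varepsilon$. Another arm is marked with probability at most $\xi\eta\le\varepsilon$. Hence
$$
\alpha\ge\sum_kP(E_k)\ge\frac A\sigma\,\frac\xi K\sum_k\iint_Q(\rho_k-2\varepsilon)_+\ge A\xi\eta^2\Big(\frac1{|Q|}\iint_Q\rho-2\varepsilon\Big).
$$
For point hypotheses, mark only arms with $\mu_j=c$. $\square$

### S3. Proof of Theorem 2

Put $\eta=60(\log\ell)/a$. By enlarging the constant in the theorem, we may assume that $\eta\le1$ and that $a$ exceeds any given absolute constant. We use $a^2\le2\ell$, $\eta\ge1/a$, $\gamma\ge\alpha/(C\ell)$, and $z/a\to1$ as $\alpha\to0$.

Define the deterministic open set
$$
\mathcal O=\{(x,y):\Psi_\nu(x,y)>\gamma\text{ for some }\nu\in\mathcal B\}.
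$$
By Lemma 1,
$$
\operatorname{Pow}(\psi^*;\tau,G)\ge P(W\notin\mathcal O)-C/\ell. \tag{S.4}
$$

Tile the plane by rectangles with sides $\sigma\eta$ and $\eta$. Call a tile $Q=J_0\times J$ *blocked* if it contains a point $(x,y)$ with
$$
(x',y'):=(x-3\sigma\eta,\ y+3\eta)\in\mathcal O .
$$
We claim that each blocked tile admits $c$ and $\nu\in\mathcal B$ for which the quantities in Lemma 2 satisfy
$$
A\min(1,B)\ge\frac{\alpha e^{\eta a/5}}{C\ell^2}=\frac{\alpha\ell^{10}}C. \tag{S.5}
$$

*Case 1: $y-x\le(\sigma+0.2)a$.* Take
$$
c=x+\frac{\sigma^2(y-x)_+}{1+\sigma^2},\qquad u=\min(c,y),\qquad \nu=(K-1)G+\Delta_u .
$$
Then $d_H^2(f_\nu,Kf_G)\le2$, so $\nu\in\mathcal B$. Moreover, since $\sigma\le1$,
$$
\frac{(x-c)^2}{\sigma^2}+(y-u)^2=\frac{(y-x)_+^2}{1+\sigma^2}\le0.72a^2 .
$$
Within $Q$, each standardized coordinate moves by at most one. Hence $A\min(1,B)\ge(2\pi)^{-1}\exp(-0.36a^2-2a-1)$. For large $a$ this is at least $\alpha e^{a^2/10}$, which gives (S.5).

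*Case 2: $y-x>(\sigma+0.2)a$.* Choose $\nu\in\mathcal B$ with $\Psi_\nu(x',y')>\gamma$. Let $u_i=x'+i\sigma\eta$ for $0\le i\le m=\lceil z/\eta\rceil$, and note that $m+1\le C\ell$. The range of integration in $\Psi_\nu(x',y')$ is covered by $(-\infty,u_0]$ and the intervals $(u_{i-1},u_i]$. Since $\bar\Phi(s)\le e^{-s^2/2}$ for $s\ge0$, some index $i$ satisfies
$$
e^{-s^2/2}\int_{u\le u_i}\bar\Phi(y'-u)\,\nu(du)\ge\frac{\gamma}{C\ell},\qquad s=(i-1)_+\eta\le z. \tag{S.6}
$$

Take $c=\max(u_i,x)$. For $x''\in J_0$,
$$
|x''-c|/\sigma\le(i-3)_+\eta+\eta\le\max(s-\eta,\eta).
$$
Using $\varphi(z)\ge\bar\Phi(z)=\gamma$, we get two lower bounds on $A$:
$$
A\ge\varphi(1)e^{-s^2/2},\qquad A\ge\varphi(z-\eta)\ge\gamma e^{\eta z/2}\ge\gamma e^{\eta a/5}. \tag{S.7}
$$

For $y''\in J$ and $u\le u_i$, we have $y''-u\ge(\sigma+0.2)a-\sigma z-1\ge0.1a$. We also have $y'-u\ge y''-u+2\eta$. It follows that
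$$
\varphi(y''-u)\ge\varphi(0)\,e^{\eta a/5}\,\bar\Phi(y'-u).
$$
Together with (S.6) and the first bound in (S.7), this gives $AB\ge\gamma e^{\eta a/5}/(C\ell)$. The second bound in (S.7) handles the case $B\ge1$. This proves (S.5).

Now apply Lemma 2 with $\varepsilon=1/\ell$ and $H=C_0\ell^5$. Since $\eta^{-2}\le2\ell$, the mean of $\rho$ on every blocked tile is at most
$$
2/\ell+C\ell^{5+2+1-10}\le C/\ell .
$$
The sum over all tiles of $|Q|$ times the maximum density of $W$ on $Q$ is bounded by an absolute constant. So the blocked tiles contribute at most $C/\ell$ to $E\rho(W)$. Therefore
$$
\operatorname{Pow}(\psi;\tau,G)\le P\{W+(-3\sigma\eta,3\eta)\notin\mathcal O\}+\frac C\ell\le P(W\notin\mathcal O)+2\eta+\frac C\ell .
$$
The last step bounds the total variation distance between the two normal laws by $3\eta/\sqrt\pi$. Combining this with (S.4) proves the theorem. $\square$

### S4. Proofs of Theorems 3 and 4

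**Lemma 3.** *For $x>0$, let*
$$
g_x(u)=\bar\Phi(x-u)-\bar\Phi(x)-e^{-x^2/2}\{\Phi(u)-1/2\}.
$$
*For $c>0$, we have $g_x(c)>0$ and $g_x(c)\ge\bar\Phi(x-c)-e^{-x^2/2}$. If $\nu$ has mass $K$ and $d_H^2(f_\nu,K\varphi)\le H$, then*
$$
g_x(c)\,\nu[c,\infty)\le4\sqrt{HK}\,e^{-x^2/4}+2H .
$$

*Proof.* We have $g_x(0)=0$ and $g_x'(u)=e^{-x^2/2}\varphi(u)(e^{xu}-1)$. So $g_x$ is nonnegative everywhere and strictly increasing on $(0,\infty)$. The stated lower bound follows from $\bar\Phi(x)\le e^{-x^2/2}/2$. Next,
$$
g_x(c)\,\nu[c,\infty)\le\int g_x\,d\nu=\{F_\nu(x,\infty)-K\bar\Phi(x)\}-e^{-x^2/2}\{F_\nu(0,\infty)-K/2\}.
$$
If a set has mass $m$ under $K\varphi$, its mass under $f_\nu$ differs from $m$ by at most $2\sqrt{Hm}+H$. Apply this to both terms. $\square$

By the triangle inequality, every $\nu\in\mathcal B$ satisfies
$$
d_H^2(f_\nu,K\varphi)\le2C_0\ell^5+4KG(\mathbb R\setminus\{0\}). \tag{S.8}
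$$

**A formula for $D$.** For $c\ge0$, define
$$
w(c)=\min_{x\in\mathbb R}\Big\{(x-c)^2+\frac{(\kappa-x^2)_+}2\Big\}
=\begin{cases}\kappa/2-c^2,&c\le\sqrt\kappa/2,\\(\sqrt\kappa-c)_+^2,&c\ge\sqrt\kappa/2.\end{cases} \tag{S.9}
$$
The minimizer is $2c$ in the first case and $\max(c,\sqrt\kappa)$ in the second. It is always at least $c$.

The function $w(c)-c^2$ is a minimum of affine functions, so it is concave. Hence
$$
q(c)=c+\{1-c^2+w(c)\}^{1/2}
$$
is concave on its domain, and a stationary point is a maximizer. Differentiation gives three cases.

- For $\kappa\le1/2$, the maximizer is $c=1/\sqrt2$, and $q^2=2$.
- For $1/2\le\kappa\le1$, it is $c=1/(2\sqrt\kappa)$, and $q^2=1+\kappa+1/(4\kappa)$.
- For $\kappa\ge1$, it is $c=\{(2+\kappa)/12\}^{1/2}$, and $q^2=3/2+3\kappa/4$.

For $\kappa\le2$, the maximizer lies in $(0,1)$ and the maximum of $q^2$ is at least $1+\kappa$. For $\kappa\ge2$, the maximum is at most $1+\kappa$. Thus
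$$
D(\kappa)=\max\Big\{1+\kappa,\ \max_{0\le c\le1}q(c)^2\Big\}. \tag{S.10}
$$

**Proof of Theorem 3, part 1.** The right side of (S.8) is at most $\alpha^{-o(1)}$. Fix $c>0$ and apply Lemma 3 with $xa$ and $ca$, where $x$ is the minimizer in (S.9). Since $x\ge c>0$, we have $g_{xa}(ca)\ge\alpha^{(x-c)^2+o(1)}$. Hence, uniformly over $\nu\in\mathcal B$,
$$
\nu[ca,\infty)\le\alpha^{-w(c)-o(1)} .
$$

With probability tending to one, $|X_0|+|X_k-\tau|\le\sqrt a$. Fix a large integer $m$, and split the integral defining $\Psi_\nu$ at $ia/m$ for $i=1,\dots,m$. Its upper limit is $\{1+o(1)\}a$, so
$$
\sup_{\nu\in\mathcal B}\Psi_\nu(X_0,X_k)\le\alpha^{(t-1/m)^2-\kappa-o(1)}+\sum_{i=1}^m\alpha^{\{t-(i+1)/m\}^2+(i/m)^2-w(i/m)-o(1)} .
$$
By (S.10), $t^2-\kappa>1$, and $(t-c)^2+c^2-w(c)>1$ for all $c\in[0,1]$. For large $m$, every exponent therefore exceeds one by a fixed amount. Since $\gamma=\alpha^{1+o(1)}$, Lemma 1 shows that $H_k$ is rejected with probability tending to one.

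**Part 2.** Suppose we find a control mean and a measure $\nu$ with $d_H^2(f_\nu,K\varphi)\le\alpha^{-o(1)}$ such that, for some $\zeta>0$,
$$
A\min(1,B)\ge\alpha^{1-\zeta} \tag{S.11}
$$
eventually holds on all unit squares within any fixed distance of $(0,\tau)$. The condition on $G$ gives $d_H^2(f_\nu,Kf_G)\le\alpha^{-o(1)}$. Lemma 2 with $\eta=1$ and $\varepsilon=1/a$ then shows that the mean of $\rho$ on these squares tends to zero. Hence the power tends to zero.

If $t^2<1+\kappa$, take control mean $0$ and $\nu=K\Delta_0$. Then $A=\alpha^{o(1)}$ and $B=\alpha^{t^2-\kappa+o(1)}$, so (S.11) holds.

Otherwise $t\ge1$, and by (S.10) there is $c\in(0,1)$ with $c^2+(t-c)^2-w(c)<1$. Take control mean $ca$ and
$$
\nu=(K-m)\Delta_0+m\Delta_{ca},\qquad m=\min\{K,\alpha^{-w(c)}\}.
$$
Since $w(c)\le\kappa/2$, we have $m=\alpha^{-w(c)+o(1)}$. Thus $A=\alpha^{c^2+o(1)}$, and the atom at $ca$ gives $B\ge\alpha^{(t-c)^2-w(c)+o(1)}$. So (S.11) holds.

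It remains to bound the Hellinger distance. Put $f_1(y)=m\varphi(y-ca)$. First,
$$
d_H(f_\nu,K\varphi+f_1)\le\sqrt K-\sqrt{K-m}\le m/\sqrt K\le\alpha^{-o(1)} .
$$
Second,
$$
\big(\sqrt{K\varphi+f_1}-\sqrt{K\varphi}\big)^2\le\min\{f_1,\ f_1^2/(K\varphi)\}.
$$
By (S.9), $f_1(xa)\le\alpha^{-(\kappa-x^2)_+/2}$ for all $x$. The minimum is therefore at most one when $x^2\ge\kappa$, and at most $C\alpha^{-\kappa}/K\le\alpha^{-o(1)}$ when $x^2\le\kappa$. The region $|y|\le(\sqrt\kappa+2)a$ has length $O(a)$, and $f_1$ has mass at most one outside it. Hence $d_H^2(f_\nu,K\varphi)\le\alpha^{-o(1)}$, as required.

In both constructions, the bound on $B$ uses only arms whose mean equals the control mean. This proves the assertion about point hypotheses in Remark 2.

**Part 3.** Direct maximization gives
$$
\sqrt{D_M(\kappa)}=\max_{0\le c\le1}\{c+(1+\kappa-c^2)^{1/2}\}.
$$
If $t^2<D_M(\kappa)$, there is therefore $c\in[0,1)$ with $c^2+\{(t-c)^2-\kappa\}_+<1$. For a monotone procedure, the function $\rho$ under $G=\Delta_0$ is at most its counterpart under $G=\Delta_{ca}$. Apply Lemma 2 to the latter, with control mean $ca$, $\nu=K\Delta_{ca}$ and $H=1$. Then $A=\alpha^{c^2+o(1)}$ and $B=\alpha^{(t-c)^2-\kappa+o(1)}$. So (S.11) holds, and the power tends to zero.

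Conversely, let $t'>\sqrt{D_M(\kappa)}$. When all means are zero,
$$
P\Big(\max_kX_k-X_0>t'a\Big)\le E\min\{1,K\bar\Phi(t'a+X_0)\}\le\alpha^{\lambda-o(1)},
$$
where $\lambda=\min_{c\ge0}[c^2+\{(t'-c)_+^2-\kappa\}_+]>1$. The second inequality follows by splitting the range of $-X_0/a$ into short intervals, as in part 1. Dunnett's critical value is thus eventually at most $t'a$. Choosing $t'<t$ completes the proof. $\square$

**Proof of Theorem 4.** Put $b_K=\sqrt{2\log K}$ and fix $\zeta>0$. By (S.8) and Lemma 3 with $x=1$, we have $\nu[\zeta,\infty)=O(K^{1-\varepsilon/2})$ uniformly over $\mathcal B$. If $X_k\ge b_K+2\zeta$ and $X_0\le\sqrt{b_K}$, then
$$
\sup_{\nu\in\mathcal B}\Psi_\nu(X_0,X_k)\le K\bar\Phi(b_K+\zeta)+O(K^{1-\varepsilon/2})\,\bar\Phi(b_K-\sqrt{b_K}-z)\longrightarrow0 .
$$
Since $\gamma$ is fixed and $\ell\to\infty$, Lemma 1 gives $\liminf\operatorname{Pow}(\psi^*;\tau,G)\ge\Phi(x-2\zeta)$. Now let $\zeta\to0$.

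The maximum of $K$ independent standard normal variables is $b_K+o_p(1)$. Dunnett's critical value for $X_k-X_0$ is therefore $b_K+\bar\Phi^{-1}(\alpha)+o(1)$, which gives its limiting power. $\square$

### S5. Proof of Theorem 5

**Part 1.** The function $\Psi_\nu(x,y)$ is nonincreasing in $y$, and the construction commutes with a common shift. So $\psi^*$ rejects $H_k$ when $X_k-X_0$ reaches a cutoff in $[-\infty,\infty]$ that is determined by the bin counts. There are finitely many count vectors. The rejection set is therefore constant on the cells of a finite rectangular grid in the space of contrasts. By taking limits, Theorem 1 extends to $\mu_k-\mu_0\in[-\infty,\infty]$.

Given a parameter sequence, pass to a subsequence along which the set of true hypotheses is constant, each $\theta_s$ converges, and
$$
\frac{\delta_k}\phi\Big(\frac{Nv}{K+1}\Big)^{1/2}\to\mu_k\in[-\infty,\infty].
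$$
Condition on the covariates and assignments. The cell means are then independent, the outcomes have uniformly bounded fourth moments, and $\hat v/v\to1$ in probability. By Assumption 2 and Lyapunov's theorem, $(\hat X_k)_{k\ge1}$ converges in law in $[-\infty,\infty]^K$ to $(X_k-X_0)_{k\ge1}$ under (2.2) with $\mu_0=0$. For infinite $\mu_k$, this uses the fact that $b''$ is bounded away from zero on compact sets.

True hypotheses have $\mu_k\le0$, and the grid boundaries have limiting probability zero. Asymptotic validity follows. Convergence of the local power follows by dominated convergence over $G$.

**Part 2.** The allocation probabilities cancel from likelihood ratios. Under $\mu=0$, Taylor expansion of $b$ shows that the log-likelihood ratio of (3.1) is
$$
\mu^TS_N-\|\mu\|^2/2+o_p(1),\qquad S_{N,j}=\Big(\frac{K+1}{Nv}\Big)^{1/2}\sum_sn_{js}\{\bar Y_{js}-b'(\theta_s)\}.
$$
The conditional central limit theorem gives $S_N\to\mathcal N(0,I_{K+1})$ in law.

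Take a subsequence attaining the upper limit of the local power. The rejection set $\mathcal R_N$ takes finitely many values. Along a further subsequence, $(\mathcal R_N,S_N)$ therefore converges in law under $\mu=0$ to some $(\mathcal R,S)$. Let $\psi$ be the randomized procedure in (2.2) that draws its rejection set from the conditional law of $\mathcal R$ given $S=X$.

By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the law of $\mathcal R_N$ under each $\mu$ converges to the law of the rejection set of $\psi$ under that $\mu$. Hence $\psi$ is valid. By dominated convergence, the local power tends to $\operatorname{Pow}(\psi;\tau,G)$ along the subsequence. $\square$
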